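# Inapproximability of the Multiple Depot Heterogeneous Traveling Salesman Problem without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multiple Depot Heterogeneous Traveling Salesman Problem (MDHTSP) asks for tours of minimum total cost when each of $n$ vehicles has its own depot and its own metric. Rathinam, Ravi, Bae and Sundar gave a 2-approximation algorithm for monotonic costs. We show that this guarantee is impossible without monotonicity, even for two vehicles. For arbitrary metrics and any $\varepsilon>0$, the problem is NP-hard to approximate within $25/12-\varepsilon$ for $n=2$, and within $189n/188-\varepsilon$ for every fixed $n\ge3$. The known $3n/2$-approximation therefore cannot be improved to $n$ unless P = NP. The hardness results rely on the recent proof of the Unique Games Conjecture. The same ratios are unconditional lower bounds on the integrality gap of the natural LP relaxation.

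**2012 ACM Subject Classification** Theory of computation → Routing and network design problems

**Keywords and phrases** Hardness of Approximation, Heterogeneous Traveling Salesman Problem, Integrality Gap, Unique Games

## 1 Introduction

An instance of the MDHTSP consists of a set $T$ of targets and $n$ vehicles. Vehicle $i$ has a depot $d_i$ and symmetric costs $cost^i$ on $T\cup\{d_i\}$ that obey the triangle inequality. A solution assigns every target to one vehicle and routes each vehicle from its depot through its targets and back. The total cost is to be minimized.

For identical vehicles, a ratio of $1+1/\sqrt2$ is known [15]. For arbitrary metrics, the best ratio we know for fixed $n$ is the $3n/2$ of Yadlapalli, Rathinam and Darbha [14] (see [13]). The known lower bounds are much weaker. Cygan et al. [2] studied closely related union covering problems. They proved APX-hardness for two metrics, logarithmic hardness for unboundedly many, and an integrality gap linear in the number of metrics. If every metric is a star, the MDHTSP contains vertex cover in $n$-partite $n$-uniform hypergraphs, which is Unique-Games-hard to approximate within $n/2-\varepsilon$ for $n\ge3$ [3]. For two vehicles, we know of no bound beyond the $111/110$ inherited from the TSP [11].

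**Monotonicity.** The costs are *monotonic* if $cost^1_e\le\dots\le cost^n_e$ for every edge $e$ between two targets. Under this assumption, Bae and Rathinam [1] obtained a 2-approximation for two vehicles, and Rathinam, Ravi, Bae and Sundar [13] obtained one for any number of vehicles. We ask how far the assumption can be relaxed. The bounds above leave open whether two vehicles, or even four, admit a 2-approximation with no assumption at all.

**Contributions.** Define
$$\alpha_2=\frac{25}{12},\qquad \alpha_n=\frac{189}{188}\,n\quad(n\ge3).$$
We prove that, for every fixed $n\geq 2$, the MDHTSP with arbitrary metrics is NP-hard to approximate within any factor below $\alpha_n$ (Theorem 7). The proof uses the Unique Games Theorem of the preprint [12]. A reader who prefers not to rely on that preprint can read the result as conditional on the Unique Games Conjecture.

The bound also limits extensions of [13] to fleets that split into $w$ monotonic groups. The algorithm of [13] yields a ratio of $2w$ for such fleets (Proposition 1). Any $w$ vehicles form $w$ groups, so for fixed $w\ge2$ this cannot be improved to $w$. We prove no new lower bound for a single monotonic group, and we do not close the gap between $\alpha_n$ and $3n/2$.

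The proof has three steps.

1. We reduce the construction of an integrality gap to a question about one random tour: how expensive is it to visit all the vertices that the tour visits with probability at least $\theta$ (Proposition 2)?
2. We construct random tours for which this is expensive at many values of $\theta$ simultaneously (Theorem 3). One obstruction is parity, as in the classical $4/3$ example for the TSP. The other, which takes the ratio past $n$, is that the Petersen graph is not Hamiltonian.
3. We convert any such random tour into a hardness result with the same ratio (Theorem 7).

The third step adapts the method of Kumar, Manokaran, Tulsiani and Vishnoi [5], also used in [3], with a noise symbol as in Lee [6]. The ring of Petersen blocks in the second step is adapted from Máčajová and Mazák [8], who used it to bound the circumference of cubic graphs. Lukoťka and Mazák [7] obtained the tour-length ratio $9/8$ that appears below for a different family of cubic graphs. The new part is the second step, where these obstructions must coexist with a tour distribution that uses all edges equally.

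## 2 LP Relaxation for MDHTSP and its Integrality Gap

For $S\subseteq T$, let $\delta_i(S)$ be the set of edges of vehicle $i$ with exactly one end in $S$. The variable $x^i_e$ counts the traversals of $e$ by vehicle $i$, and $y^i_v$ indicates that vehicle $i$ visits $v$. The natural relaxation is
$$
\begin{aligned}
\min\ &\textstyle\sum_i\sum_e cost^i_e\,x^i_e\\
&x^i(\delta_i(S))\ge2y^i_v&&\forall i,\ \forall v\in S\subseteq T,\\
&\textstyle\sum_i y^i_v\ge1&&\forall v\in T,\\
&x,y\ge0.
\end{aligned}\tag{1}
$$
It can be solved in polynomial time, using minimum cuts for separation. We first record the upper bound obtained by combining threshold rounding, as in [14], with [13].

▶ **Proposition 1.** *Given a partition of the vehicles into $w$ monotonic groups, one can find in polynomial time a solution of cost at most $2w$ times the optimum of (1).*

**Proof.** Solve (1), and assign each target $v$ to a group in which the values $y^i_v$ sum to at least $1/w$. Fix a group, number its vehicles $1,\dots,k$ in monotonic order, and let $T'$ be its targets. Multiply its vectors $x^i$ by $w$. For $v\in T'$, rescale the $y^i_v$ so that they sum to 1 within the group. The cut constraints for $T'$ still hold.

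A suitable multiple of $x^i$ is an Eulerian multigraph. By Mader's theorem [9], its vertices in $T\setminus T'$ can be split off without reducing the edge connectivity between the remaining vertices. By the triangle inequality, the cost does not increase. So we may assume that $x^i$ is supported on $T'\cup\{d_i\}$.

The algorithm of [13] returns tours costing at most twice the optimum of a relaxation with nonnegative variables $x,z$ and constraints
$$x^i(\delta_i(S))\ge2\sum_{U\supseteq S}(z^{i-1}_U-z^i_U)\qquad(\emptyset\ne S\subseteq T').$$
Here $z^0$ is a unit mass on $T'$, and $z^k$ vanishes on nonempty sets. Put $y^{\le i}_v=y^1_v+\dots+y^i_v$, choose $\xi$ uniformly in $(0,1]$, and let $z^i$ be the distribution of the set $\{v\in T':y_v^{\le i}<\xi\}$. The sum on the right is then
$$\max_{v\in S}y_v^{\le i}-\max_{v\in S}y_v^{\le i-1}\le\max_{v\in S}y^i_v .$$
Thus $(x,z)$ is feasible. Run the algorithm of [13] on each group and add the costs. ◀

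**Instances from graphs.** Our instances are specified by a connected graph $G$ with edge lengths and a root $r$. Each target has $n$ *positions* in $G$, one for each vehicle, and every depot has position $r$. The cost for vehicle $i$ is the distance in $G$ between the $i$-th positions.

By shortcutting, the optimum is the least total length of $n$ closed walks through $r$ such that, for every target, some walk $i$ contains its $i$-th position. Distinct targets may be at cost zero from each other. Adding a tiny constant to all costs between distinct vertices removes this and changes the optimum arbitrarily little.

**Gadgets.** A *gadget* is a connected graph $H$ with positive rational edge lengths and a root $r$, together with a random closed walk through $r$. The walk is $W_\omega$, where $\omega$ is drawn from a rational distribution $\mu$ with finite support $\Omega$. It may consist of $r$ alone. We use the following notation.

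- $\gamma$ is the expected length of the walk.
- $p(u)$ is the probability that the walk visits $u$.
- For $\theta>0$, $\Phi(\theta)$ is the least length of a closed walk through $r$ that visits every $u$ with $p(u)\ge\theta$.
- $\sigma_n=\min\{\sum_{i=1}^n\Phi(\theta_i):\theta_i>0,\ \sum_i\theta_i=1\}$.

Fix a closed walk $W_*$ through all the vertices of $H$, and let $\Lambda$ be its length. Then $\sigma_n\le n\Lambda$. We will use an extra vertex $\bot$, joined to $r$ by an edge of length $n\Lambda$. It lies on none of the walks $W_\omega$ or $W_*$, and we set $p(\bot)=0$.

▶ **Proposition 2.** *For every gadget, there is an $n$-vehicle instance whose optimum is at least $\sigma_n$ and for which (1) has value at most $n\gamma$.*

**Proof.** Let $G$ be $H$ together with $\bot$. Create a target with positions $(u_1,\dots,u_n)$ whenever $\sum_ip(u_i)\ge1$. Let vehicle $i$ follow the random walk and visit every target whose $i$-th position lies on it. The expectations of the resulting variables satisfy (1) and cost at most $n\gamma$.

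Now consider a feasible collection of walks. If one of them visits $\bot$, the cost is at least $\sigma_n$. Otherwise, let $u_i$ maximize $p$ among the vertices missed by walk $i$. The tuple $(u_1,\dots,u_n)$ cannot be a target, so $\sum_ip(u_i)<1$. Choose $\theta_i>p(u_i)$ with sum 1. Walk $i$ then has length at least $\Phi(\theta_i)$. ◀

## 3 Construction of the Gadgets

▶ **Theorem 3.** *For every $n\ge2$ and $\varepsilon>0$, there is a gadget with $\gamma>0$ and $\sigma_n\ge(\alpha_n-\varepsilon)n\gamma$. Consequently, the integrality gap of (1) for $n$ vehicles is at least $\alpha_n$.*

We first show how to build a gadget from a graph with a uniform distribution of cycles (Lemma 4). We apply this to two graphs (Lemmas 5 and 6), and then combine the resulting gadgets.

### 3.1 Necklaces

Let $J$ be a connected simple graph with $m$ unit-length edges and a root $r$, in which all degrees are 3 or 4. Call $J$ *balanced* if some random cycle through $r$ contains every edge with probability exactly $1/2$. Define three quantities:

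- $L_4$ is the least length of a closed walk through all the vertices of degree 4;
- $L$ is the least length of a closed walk through all the vertices;
- $j$ is the least number of edges that touch all the vertices of degree 3.

▶ **Lemma 4.** *For a balanced graph $J$ and an integer $k\ge2$, there is a gadget with $\gamma=m/2$ and*
$$\Phi(1)\ge L_4,\qquad\Phi(\tfrac34)\ge L,\qquad\Phi(\tfrac12)\ge(1-\tfrac1k)(m+j),\qquad\Phi(\tfrac14)\ge2m.$$

**Proof.** Replace every edge of $J$ by a *necklace* of $k$ diamonds in series. A diamond consists of two parallel paths, each with two edges of length $1/(2k)$. Call the two middle vertices of a diamond its *tips*, and call the vertex shared by consecutive diamonds a *joint*. Distances between the vertices of $J$ are unchanged.

Lift the random cycle by choosing a side of each diamond uniformly at random. The expected length is $m/2$. We have $p(u)=\deg_J(u)/4$ at the vertices of $J$, $p=1/2$ at the joints, and $p=1/4$ at the tips. The first two bounds follow.

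For the last bound, every edge is incident with exactly one tip, and a closed walk makes at least two traversals at each tip it visits. Visiting the $2k$ tips of a necklace therefore costs at least 2.

For the third bound, consider a closed walk through $r$ that visits every joint. Divide each necklace into $2k$ consecutive *layers* of two edges, two layers per diamond. Two consecutive layers form the cut around a joint or around a pair of tips. Hence the numbers of traversals of all the layers of a necklace have the same parity. Call the necklace odd or even accordingly.

An odd necklace contributes at least 1 to the length. In an even necklace, at most one diamond has an unused layer, since otherwise a joint would be cut off from $r$. So an even necklace contributes at least $2(1-1/k)$.

Every vertex of $J$ is incident with an even number of odd necklaces. In particular, every vertex of degree 3 is incident with an even necklace. There are thus at least $j$ even necklaces, and the length is at least $(1-1/k)(m+j)$. ◀

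### 3.2 Two balanced graphs

The first graph is $K_{3,4}$, rooted at a vertex of degree 4. A uniformly random 6-cycle contains the root and, by symmetry, contains each of the 12 edges with probability $1/2$. Since the graph is bipartite, $L_4\ge6$, $L\ge8$ and $j\ge4$.

The second graph is made of *blocks*. A block has eight vertices $a_s,b_t,c_{st}$, for $s,t\in\{0,1\}$, and ten edges:
$$a_sc_{st}\ \text{ and }\ b_tc_{st}\quad(s,t\in\{0,1\}),\qquad c_{00}c_{11},\qquad c_{01}c_{10}.$$
Adding two adjacent vertices $a$ and $b$, with $a$ joined to $a_0,a_1$ and $b$ joined to $b_0,b_1$, gives the Petersen graph.

Form two chains of $q$ blocks each. Within a chain, join $b_t$ of each block to $a_t$ of the next, for $t=0,1$. Join the root $r$ to $a_0,a_1$ in the first block of each chain. Join one further vertex $r'$ to $b_0,b_1$ in the last block of each chain. Call the resulting graph $J_q$, and call the edges outside the blocks *links*. The links come in $2(q+1)$ pairs, and $m=24q+4$.

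▶ **Lemma 5.** *The graph $J_q$ is balanced, and it has $L_4\ge6q$, $L\ge18q-4$ and $j\ge8q$.*

**Proof.** Choose one link from each pair, uniformly and independently. Write $\bar s=1-s$. In a block where the chosen links meet $a_s$ and $b_t$, use one of the following paths, each with probability $1/2$:
$$a_s,\ c_{st},\ c_{\bar s\bar t},\ a_{\bar s},\ c_{\bar st},\ b_t\qquad\text{or}\qquad a_s,\ c_{s\bar t},\ b_{\bar t},\ c_{\bar s\bar t},\ c_{st},\ b_t .$$
The result is a cycle through $r$. On average it uses two of the four $a$–$c$ edges of a block, two of the four $b$–$c$ edges, and one of the two $c$–$c$ edges. The distribution is invariant under flipping either index, and these flips act transitively on each of the three classes. Every edge therefore has probability $1/2$.

The distance from $r$ to $r'$ is $3q+1$, so $L_4\ge6q$. There are $16q$ vertices of degree 3, so $j\ge8q$.

To bound $L$, view a closed walk through all the vertices as a connected multigraph with even degrees. As long as some vertex other than $r$ has degree 2 and only one neighbor, delete it with its two edges. The remaining multigraph $W'$ is connected, contains $r$, and has even degrees. Charge 2 to each deleted vertex, and charge half its degree in $W'$ to each remaining vertex. The charges sum to the length of the walk, and each block vertex receives a positive integer.

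Call a block *tight* if its total charge is 8. All the vertices of a tight block lie in $W'$, each with degree 2 and two distinct neighbors. Since $W'$ is connected, it has no cycle inside this block. So $W'$ covers the block by one or two disjoint paths, each continued at its two ends by distinct links.

We claim that none of these paths joins an $a_s$ to a $b_t$. If such a path were the only one, it would extend through $b$ and $a$ to a Hamiltonian cycle of the Petersen graph. If there were a second path, it would join $a_{\bar s}$ to $b_{\bar t}$. Adding $a_0\,a\,a_1$ and $b_0\,b\,b_1$ would again give a Hamiltonian cycle. The Petersen graph has none, which proves the claim.

Thus no path in $W'$ crosses a tight block from one side to the other. If a chain had three tight blocks, the middle one would be disconnected from $r$. Hence at most four blocks are tight, and the total charge is at least $9\cdot2q-4$. ◀

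Define two nonincreasing step functions by the following table.

| $\theta$ | $(0,\frac14]$ | $(\frac14,\frac12]$ | $(\frac12,\frac34]$ | $(\frac34,1]$ | $(1,\infty)$ |
|---|---|---|---|---|---|
| $\varphi_K(\theta)$ | 24 | 16 | 8 | 6 | 0 |
| $\varphi_P(\theta)$ | 24 | 16 | 9 | 3 | 0 |

▶ **Lemma 6.** *For every $\varepsilon>0$, there are gadgets $K$ and $P$, both with $\gamma=6$, that satisfy $\Phi\ge(1-\varepsilon)\varphi_K$ and $\Phi\ge(1-\varepsilon)\varphi_P$ respectively.*

**Proof.** Apply Lemma 4 with large $k$ to $K_{3,4}$, and to $J_q$ with large $q$. In the second case, multiply all lengths by $12/(24q+4)$ and use Lemma 5. The bounds extend to all $\theta$ because $\Phi$ is nonincreasing. ◀

### 3.3 Combining the gadgets

**Proof of Theorem 3.** For $n=2$, take the gadget $P$. Let $\theta_1\le\theta_2$ be positive with sum 1. If $\theta_1\le1/4$, then $\varphi_P(\theta_1)+\varphi_P(\theta_2)\ge24+3$. Otherwise $\theta_1\le1/2$ and $\theta_2<3/4$, so the sum is at least $16+9$. Hence $\sigma_2\ge25(1-\varepsilon)$, while $2\gamma=12$.

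For $n\ge3$, we mix copies of $K$ and $P$ so that $\Phi$ lies above a straight line. For $f\in[6,12]$, define a weight $\kappa(f)$ and a function $\varphi_f$ by
$$(\kappa(f),\varphi_f)=\begin{cases}(21,\varphi_K)&6\le f\le8,\\(24,\varphi_P)&8<f\le9,\\(20,\varphi_P)&9<f\le12.\end{cases}$$
Then $\int\kappa(f)\,df=126$ and $\int f\kappa(f)\,df=294+204+630=1128$. For $t>0$, put
$$\psi(t)=\int_6^{12}\kappa(f)\,\varphi_f\!\left(\frac t{2f}\right)df .$$

The integrand has steps at $t=f/2,\ f,\ 3f/2$ and $2f$. So $\psi$ is continuous and nonnegative, equals $3024=168\cdot18$ on $(0,3]$, and is linear between consecutive values of $t$ in the following table.

| $t$ | 3 | 4 | 4.5 | 6 | 8 | 9 | 12 | 13.5 | 16 | 18 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\psi(t)$ | 3024 | 2688 | 2496 | 2016 | 1680 | 1512 | 1008 | 769.5 | 412 | 180 |
| $168(18-t)$ | 2520 | 2352 | 2268 | 2016 | 1680 | 1512 | 1008 | 756 | 336 | 0 |

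For example, the three ranges of $f$ have weights 42, 24 and 60, which gives $\psi(9)=42\cdot8+24\cdot9+60\cdot16$. It follows that
$$\psi(t)\ge168(18-t)\qquad\text{for all }t>0.\tag{2}$$

Fix a large integer $N$ and divide $[6,12]$ into intervals of length $1/N$. For an interval $I$ with right endpoint $f_I$, take a copy of $K$ if $f_I\le8$ and a copy of $P$ otherwise. Multiply its lengths by $\int_I\kappa$. In this copy, use the random walk with probability $2f_I/(9n)$, and otherwise stay at the root. This probability is at most $8/9$ because $n\ge3$. Identify the roots of all the copies and concatenate their walks, chosen independently.

The resulting gadget satisfies
$$n\gamma=n\sum_I6\cdot\frac{2f_I}{9n}\int_I\kappa\ \le\ \frac43\Big(1128+\frac{126}N\Big)=1504+\frac{168}N .$$
A closed walk through the common root restricts to a closed walk through the root of each copy. In copy $I$, the threshold $\theta$ corresponds to the threshold $9n\theta/(2f_I)$ of the original gadget. Since $f_I\ge f$ for $f\in I$ and the step functions are nonincreasing, Lemma 6 gives
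$$\Phi(\theta)\ge(1-\varepsilon)\,\psi(9n\theta).$$
By (2), whenever $\sum_i\theta_i=1$,
$$\sum_i\Phi(\theta_i)\ge(1-\varepsilon)\,168\,(18n-9n)=(1-\varepsilon)\,1512\,n .$$
As $\varepsilon\to0$ and $N\to\infty$, the resulting lower bound on $\sigma_n/(n\gamma)$ tends to $1512n/1504=189n/188$. The statement about (1) follows from Proposition 2. ◀

## 4 Hardness of Approximation

▶ **Theorem 7.** *Assume the Unique Games Theorem [12]. For every fixed $n\ge2$ and $\varepsilon>0$, the MDHTSP with $n$ vehicles and arbitrary metrics is NP-hard to approximate within $\alpha_n-\varepsilon$.*

We fix an arbitrary gadget and show that it is NP-hard to distinguish an optimum close to $n\gamma$ (Lemma 9) from an optimum close to $\sigma_n$ or larger (Lemma 10). Theorem 3 then supplies the ratio. We use two results from the literature.

**Unique Games.** A game is a bipartite multigraph with sides $A$ and $B$, a label set $[R]$, and a permutation $\pi_e$ of $[R]$ for every edge $e=(a,b)$. A labeling $\lambda$ satisfies $e$ if $\lambda(b)=\pi_e(\lambda(a))$. By [12] and the transformation of Khot and Regev [4], for every $\zeta>0$ there is an $R$ for which the following cases are NP-hard to distinguish, on games in which all vertices of $B$ have the same degree.

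- *Yes:* some labeling satisfies all the edges at a set $B'\subseteq B$ with $|B'|\ge(1-\zeta)|B|$.
- *No:* every labeling satisfies at most a $\zeta$ fraction of the edges.

**Influences.** Let $g=\sum_{S\subseteq[R]}g_S$ be the Efron–Stein decomposition of a function on a finite product probability space. Put
$$\mathrm{Inf}^{\le D}_\ell(g)=\sum_{S\ni\ell,\ |S|\le D}\|g_S\|_2^2 .$$
This is a convex function of $g$. If $g$ takes values in $[0,1]$, each such influence is at most 1 and their sum is at most $D$.

We need the following theorem of Mossel [10], in the form stated in [6, Theorem 2.1]. Consider a pair of finitely supported random variables whose maximal correlation is at most $\rho\in(0,1)$. For every $\varepsilon'>0$, there are $\tau>0$ and $D$, independent of $R$, with the following property. Let $(x,z)$ consist of $R$ independent copies of the pair. If $g$ and $g'$ take values in $[0,1]$ and $\min(\mathrm{Inf}_\ell^{\le D}(g),\mathrm{Inf}_\ell^{\le D}(g'))\le\tau$ for all $\ell$, then
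$$\mathbb E[g(x)g'(z)]\ge\Gamma_\rho(\mathbb Eg,\mathbb Eg')-\varepsilon'.$$
Here $\Gamma_\rho(s,t)$ is the probability that, of two $\rho$-correlated standard Gaussians, the first lies in its lower $s$-tail and the second in its upper $t$-tail. It is nondecreasing in $s$ and $t$, and it is positive when $s,t>0$.

Fix small rationals $\delta,\eta>0$. Let $\Omega_*=\Omega\cup\{*\}$, and let $\mu_*$ give probability $\delta$ to $*$ and probability $(1-\delta)\mu(\omega)$ to $\omega$. A *starring* of $z\in\Omega^R$ is a string obtained by replacing some of its entries, possibly none, by $*$.

▶ **Lemma 8.** *There are $\tau>0$ and $D$, independent of $R$, such that the following holds. Suppose that $g:\Omega_*^R\to[0,1]$ has $\mathbb Eg\ge\eta$ and $\mathrm{Inf}^{\le D}_\ell(g)\le\tau$ for all $\ell$. Then the set*
$$Z=\{z\in\Omega^R: g\text{ vanishes on every starring of }z\}$$
*has $\mu^R(Z)<1/n$.*

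**Proof.** Draw $z$ from $\mu^R$, and obtain $x$ by starring each entry independently with probability $\delta$. Then $x$ has distribution $\mu_*^R$. For a mean-zero function $\chi$ on $\Omega$, the conditional expectation $\mathbb E[\chi(z_\ell)\mid x_\ell]$ is $\chi(x_\ell)$ if $x_\ell\ne*$ and is 0 otherwise. So the maximal correlation of $(x_\ell,z_\ell)$ is at most $\rho=\sqrt{1-\delta}$.

Apply Mossel's theorem with $\varepsilon'=\Gamma_\rho(\eta,1/n)/2$. If $\mu^R(Z)\ge1/n$, it gives $\mathbb E[g(x)1_Z(z)]>0$. This expectation is zero by the definition of $Z$. ◀

### 4.1 The reduction

For every $b\in B$ and $x\in\Omega_*^R$, take a copy $H_{b,x}$ of the gadget's graph, with lengths multiplied by $\mu_*^R(x)/|B|$. These multipliers sum to 1. Obtain $G$ by identifying all the roots and attaching the single vertex $\bot$. Write $(b,x,u)$ for the copy of $u$ in $H_{b,x}$, and let $(b,x,\bot)$ mean $\bot$.

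For an edge $e$ of the game, let $x^e$ be the string defined by $x^e_{\pi_e(\ell)}=x_\ell$. It has the same probability as $x$.

Consider any vertex $a\in A$, edges $e_i=(a,b_i)$, strings $x_i\in\Omega_*^R$ and vertices $u_i\in V(H)\cup\{\bot\}$, for $i=1,\dots,n$, such that
$$\text{for every }\ell\in[R]\text{ there is an }i\text{ with }u_i\in W_{(x_i)_\ell}.\tag{3}$$
For each such choice, create a target whose $i$-th position is $(b_i,x_i^{e_i},u_i)$. Since $n$, $R$ and the gadget are fixed, the instance has polynomial size.

▶ **Lemma 9.** *In the Yes case, the optimum is at most $n(\gamma+(\delta+\zeta)\Lambda)$.*

**Proof.** Every vehicle follows the same walk. In $H_{b,x}$ it follows $W_{x_{\lambda(b)}}$ if $b\in B'$, and $W_*$ otherwise. The total length of this walk is at most $\gamma+(\delta+\zeta)\Lambda$.

Consider a target, and let $i$ be given by (3) for $\ell=\lambda(a)$. Then $u_i\ne\bot$. If $b_i\notin B'$, vehicle $i$ visits the entire copy that contains the $i$-th position. If $b_i\in B'$, then $\lambda(b_i)=\pi_{e_i}(\ell)$, so in that copy it follows $W_{(x_i)_\ell}$, which contains $u_i$. ◀

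### 4.2 Soundness

Let $h=|V(H)|$. We take $\eta<1/h$ and $\zeta<\tau^2/(4nhD)$.

▶ **Lemma 10.** *In the No case, the optimum is at least $(1-4nhD\zeta/\tau^2)(1-h\eta)\,\sigma_n$.*

**Proof.** Consider $n$ feasible walks. We may assume that none visits $\bot$, since otherwise the cost is at least $\sigma_n$. For $u\in V(H)$, let $f_{b,i,u}(x)$ be 1 if walk $i$ misses $(b,x,u)$, and 0 otherwise. Define
$$g_{a,i,u}(x)=\mathbb E_{e=(a,b)}\big[f_{b,i,u}(x^e)\big],$$
where $e$ is a uniformly random edge at $a$. Call $a$ *influential* if $\mathrm{Inf}_\ell^{\le D}(g_{a,i,u})>\tau$ for some $i,u,\ell$. Let $\beta$ be the fraction of edges whose end in $A$ is influential.

*Few vertices are influential.* For $b\in B$, list the labels $\ell$ for which some $f_{b,i,u}$ has $\mathrm{Inf}^{\le D}_\ell\ge\tau/2$. The list has at most $2nhD/\tau$ entries. Label $b$ by a random entry of its list, or arbitrarily if the list is empty.

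Label an influential $a$ by a witnessing $\ell$. By convexity,
$$\tau<\mathbb E_{e=(a,b)}\big[\mathrm{Inf}^{\le D}_{\pi_e(\ell)}(f_{b,i,u})\big].$$
So for at least a $\tau/2$ fraction of the edges at $a$, the label $\pi_e(\ell)$ is on the list of $b$. The expected fraction of satisfied edges is therefore at least $\beta\tau^2/(4nhD)$. In the No case this gives $\beta\le4nhD\zeta/\tau^2$.

*The other vertices determine thresholds.* Fix a vertex $a$ that is not influential. For each $i$, let $u_i$ maximize $p(u)$ among the vertices with $\mathbb Eg_{a,i,u}\ge\eta$. If there is no such vertex, let $u_i=\bot$. We claim that
$$\textstyle\sum_ip(u_i)<1.\tag{4}$$

Suppose not. Cover $[0,1]$ by intervals $I_1,\dots,I_n\subseteq[0,1]$ of lengths $p(u_1),\dots,p(u_n)$, and choose a uniform point $\xi\in[0,1]$. Draw $\omega_i$ from $\mu$, conditioned on $u_i\in W_{\omega_i}$ if $\xi\in I_i$, and conditioned on $u_i\notin W_{\omega_i}$ otherwise. Each $\omega_i$ has distribution $\mu$, and with probability 1 some $i$ has $u_i\in W_{\omega_i}$. Taking $R$ independent samples gives strings $z_1,\dots,z_n$ that satisfy (3), each with distribution $\mu^R$.

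For each $i$ with $u_i\ne\bot$, Lemma 8 applies to $g_{a,i,u_i}$. By the union bound, there is an outcome in which every such $z_i$ has a starring $x_i$ with $g_{a,i,u_i}(x_i)>0$. For each of these $i$, there is then an edge $e_i=(a,b_i)$ such that walk $i$ misses $(b_i,x_i^{e_i},u_i)$. For $u_i=\bot$, take $x_i=z_i$ and any edge $e_i$ at $a$.

Starring preserves (3), because $W_*$ contains all of $H$. These choices therefore define a target that no vehicle visits. This contradiction proves (4).

*The cost.* By (4), we can choose $\theta_i>p(u_i)$ with sum 1. Every $u$ with $p(u)\ge\theta_i$ has $\mathbb Eg_{a,i,u}<\eta$. Choose a random edge $e=(a,b)$ at $a$ and a string $x$ from $\mu_*^R$. With probability at least $1-h\eta$, walk $i$ visits all these vertices in $H_{b,x^e}$. Its part in that copy is then a closed walk through the root whose length, before scaling, is at least $\Phi(\theta_i)$. Summing over $i$, the expected unscaled length of the $n$ walks in $H_{b,x^e}$ is at least $(1-h\eta)\sigma_n$.

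Finally, choose $e=(a,b)$ uniformly among all the edges of the game. Then $b$ is uniform in $B$, so each copy is selected with probability equal to its length multiplier. The expected unscaled length is thus exactly the total cost. With probability $1-\beta$ the vertex $a$ is not influential, so the total cost is at least $(1-\beta)(1-h\eta)\sigma_n$. ◀

**Proof of Theorem 7.** By Theorem 3, choose a gadget with $\sigma_n/(n\gamma)\ge\alpha_n-\varepsilon/2$. Choose $\delta$ and $\eta$ sufficiently small, and obtain $\tau$ and $D$ from Lemma 8. Then choose $\zeta$ sufficiently small, which determines $R$. The ratio of the bound in Lemma 10 to the bound in Lemma 9 now exceeds $\alpha_n-\varepsilon$. An algorithm with that approximation ratio would distinguish the Yes case from the No case. ◀
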